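# On the Limits of Persistence Diagrams for Distinguishing Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vishwanath, Fukumizu, Kuriki and Sriperumbudur showed that densities with the same excess mass function have the same thermodynamic limits of persistent Betti numbers. We ask how far this extends to the law of the whole persistence diagram. To two Schwartz densities on $\mathbb R^d$, $d\ge2$, we attach the first order $J$ at which a sequence of rigid-motion invariants differ. Suppose the Čech filtration is stopped at a thermodynamic radius where the mean degree is everywhere below a small absolute constant. Then the two laws of the diagram, and also those of the entire filtration, are asymptotically singular if $4J<d$, are contiguous if $4J=d$, and merge in total variation if $4J>d$. For $J\le d/2$, their squared Hellinger distance has exact order $\min(1,n^{1-4J/d})$. At such radii, exactly $\lceil d/4\rceil$ of the $d$ spectral parameters of a Gaussian can be tested consistently. For the filtration, some bound on the radius is necessary: above the percolation threshold it separates any two such densities that are real-analytic and not congruent.

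## 1. Introduction

Suppose that $n$ points are drawn independently from a density on $\mathbb R^d$, and that a statistician sees only a summary $T$ of them. Whether two densities $f$ and $g$ can be told apart depends on the distance between the two laws of $T$. In topological data analysis, $T$ is usually computed from the Čech filtration at radii of order $n^{-1/d}$, the *thermodynamic regime*.

Vishwanath et al. (2024) call $f$ and $g$ *$\mathcal F$-equivalent* if $f(X)$ and $g(Y)$ have the same law for $X\sim f$ and $Y\sim g$. They show that such densities have the same thermodynamic limits of persistent Betti numbers. They conclude that tests based on these summaries, including the Euler characteristic test of Dłotko et al. (2023), have no asymptotic power. Fleckenstein and Hellmer (2024) prove a converse for bounded densities: the limiting expected Euler curve determines the $\mathcal F$-class.

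These theorems concern limits, and limits do not settle the testing problem. Two means that agree to leading order $n$ may differ by much more than the noise level $\sqrt n$. Moreover, a persistence diagram contains of order $n$ real numbers, and a test may use all of them. This leaves the following question.

> *Which pairs of densities can be distinguished by some test based on the persistence diagram?*

### 1.1. Contributions

We work with Schwartz densities in dimension $d\ge2$. We refine $\mathcal F$-equivalence to a sequence of relations $\mathcal F=\mathcal F_0,\mathcal F_1,\dots$, and let $J$ be the index of the first that fails.

**(I)** If the mean degree is below a small absolute constant, the squared Hellinger distance between the laws of the *entire filtration* is $O(n^{1-4J/d}+n^{-1})$ (Theorem 4.1). This bounds the power of every topological summary at once.

**(II)** For $J\le d/2$, the persistence diagram attains the order $\min(1,n^{1-4J/d})$ (Theorem 4.2). Thus, at low degree, the relation that characterizes indistinguishability is $\mathcal F_{\lfloor d/4\rfloor}$, and the diagram separates every pair that the filtration separates.

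**(III)** Above the percolation threshold, the filtration separates all non-congruent real-analytic densities (Theorem 5.1).

**(IV)** For Gaussians, the number of spectral parameters that can be tested consistently from the filtration is $\lceil d/4\rceil$ at low degree and $d$ above percolation (Corollary 5.2).

Several ingredients have precedents. Bias expansions in powers of $n^{-2/d}$, of which $\lfloor d/4\rfloor$ terms matter, appear in the work of Delattre and Fournier (2017) on entropy estimation. The point of (I) is that no statistic of the filtration does better. Its proof uses the polymer representation of a canonical gas, as in Pulvirenti and Tsagkarogiannis (2012). The use of algebraic relations to identify unlabeled distances goes back at least to Boutin and Kemper (2004), and Beers et al. (2024) apply rigidity theory to the barcode of a fixed point cloud. Díaz, McDiarmid and Mitsche (2020) recover uniform points from graph distances when the degree diverges. In (III) the mean degree is bounded and may be barely supercritical.

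Section 2 fixes notation, and Sections 3–5 state the results. Proofs are in Section 6, open questions in Section 7, and two auxiliary lemmas in the Appendix.

## 2. Background

Throughout, $d\ge2$, and $f,g$ are probability densities in the Schwartz class. Put $M=\max(\|f\|_\infty,\|g\|_\infty)$. Let $G$ be the group of rigid motions $x\mapsto Ox+y$, with Haar measure $d\gamma=dO\,dy$, where $dO$ is the uniform probability on $O(d)$. This measure is invariant under left and right multiplication and under inversion. Unless called absolute, constants may depend on $f,g,d$ and the radius $t$.

### 2.1. Čech Filtrations and Persistent Homology

For a finite set in $\mathbb R^d$, let $\mathcal K_t$ be its filtration of Čech complexes with radii in $[0,t]$. Let $\mathrm{Dgm}_t$ be the persistence diagrams of $\mathcal K_t$ in all degrees, and $\chi_t$ the Euler characteristic at radius $t$. Two points are adjacent at radius $t$ if their distance is at most $r=2t$. The components of this graph are *clusters*. Two sets *touch* if some point of one is within distance $r$ of some point of the other.

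An edge is *critical* if its closed diametral ball contains no other point. A triangle is *critical* if it is acute and its smallest closed circumball contains no other point. For generic points, Morse theory gives the following (Bobrowski and Adler, 2014; Bauer and Edelsbrunner, 2017).

- The radii of critical edges are the finite deaths in degree 0 together with the births in degree 1.
- The radii of critical triangles are the finite deaths in degree 1 together with the births in degree 2.

Hence $\mathrm{Dgm}_t$ determines both lists of radii up to $t$.

### 2.2. Asymptotic Regimes

Fix $t>0$ and put $h=n^{-1/d}$. For $u\in\{f,g\}$, under $\mathbb P_u$ the rescaled sample $X=(X_1,\dots,X_n)$ is i.i.d. with density $u_n(x)=n^{-1}u(hx)$. All summaries are computed from $X$. The expected degree of a point at any location is at most
$$a=M\omega_dr^d,$$
where $\omega_d$ is the volume of the unit ball. Let $a_c(d)\in(0,\infty)$ be the critical mean degree for percolation of a homogeneous Poisson process. Above it there is a unique infinite cluster (Meester and Roy, 1996), and $a_c(d)\to1$ as $d\to\infty$ (M. Penrose, 1996).

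For a statistic $T$, let $\mathrm{TV}(T)$ and $H^2(T)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the total variation and squared Hellinger distances between its two laws. Then $H^2/2\le \mathrm{TV}\le H$. We say that $T$ *separates* $f$ and $g$ if $\mathrm{TV}(T)\to1$, that is, if a consistent test based on $T$ exists.

## 3. $\mathcal F_m$-equivalence

For $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$, set
$$Z_f(x)=\int_G\prod_{i=1}^kf(\gamma x_i)\,d\gamma .$$
The function $\eta\mapsto Z_f(\eta x)$ is smooth, and it is even because $-I\in O(d)$. Let $I^f_j(x)$ be its Taylor coefficient of order $2j$ at zero. For each $k$, this is a symmetric, $G$-invariant polynomial, homogeneous of degree $2j$.

**Definition 3.1.** The densities $f$ and $g$ are *$\mathcal F_m$-equivalent* if $I_j^f=I_j^g$ for all $j\le m$ and all $k$. Their *order* $J\in\{0,1,\dots,\infty\}$ is the least $m$ for which this fails. If $J<\infty$, we write $Q_k$ for $I_J^f-I_J^g$ on $(\mathbb R^d)^k$.

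**Lemma 3.2.**

(i) *For every finite $j\le J$ there is a constant $c$ such that, for all $k$ and $x$,*
$$|Z_f(x)-Z_g(x)|\le c\,M^{k-1}(k\operatorname{diam}x)^{2j},\qquad \Big|Z_u(x)-\int u^k\Big|\le c\,M^{k-1}k\operatorname{diam}x .$$

(ii) *The first two invariants are*
$$I_0^f=\int f^k,\qquad I_1^f(x)=-\frac1{2d}\sum_{i<l}|x_i-x_l|^2\int f^{k-2}|\nabla f|^2\quad(k\ge2).$$
*In particular, $\mathcal F_0$-equivalence is $\mathcal F$-equivalence.*

(iii) *For two Gaussians, $J$ is the first index, counted from zero, at which their sequences $\det\Sigma,\ \operatorname{tr}\Sigma^{-1},\ \operatorname{tr}\Sigma^{-2},\dots$ differ.*

**Example 3.1.** For $d\ge3$, take the Gaussians with precision matrices
$$\operatorname{diag}(1,6,6,1,\dots,1)\quad\text{and}\quad\operatorname{diag}(2,2,9,1,\dots,1).$$
The determinants and traces agree, while $1+36+36\ne4+4+81$. Hence $J=2$. ◇

## 4. Detection I: Low Degree

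Our main result is a lower bound for all tests based on the filtration.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, if $a\le c_0$, then*
$$H^2(\mathcal K_t)=O\big(n^{1-4J/d}+n^{-1}\big).$$
*If moreover $4J=d$, the two laws of $\mathcal K_t$ are mutually contiguous.*

The proof gives the very small value $c_0=10^{-182}$, which we have not tried to improve. The matching bound needs no restriction on the radius.

**Theorem 4.2.** *Let $t>0$ and $J\le d/2$. For some $c>0$ and all large $n$,*
$$H^2(\mathrm{Dgm}_t)\ge c\min(1,n^{1-4J/d}).$$
*If $4J<d$, then $\mathrm{Dgm}_t$ separates $f$ and $g$.*

Since the diagram is a function of the filtration, the two theorems combine as follows.

**Corollary 4.3.** *Let $a\le c_0$, and let $T$ be either $\mathrm{Dgm}_t$ or $\mathcal K_t$.*

(i) *If $4J<d$, then $\mathrm{TV}(T)\to1$.*

(ii) *If $4J=d$, then $\mathrm{TV}(T)$ is eventually bounded away from $0$ and $1$.*

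(iii) *If $4J>d$, then $\mathrm{TV}(T)\to0$.*

*For $J\le d/2$, we have $H^2(T)\asymp\min(1,n^{1-4J/d})$.*

The test behind Theorem 4.2 uses exact birth and death times. In several cases one integer is enough.

**Proposition 4.4.** *Suppose that $J\le1$, or that $f,g$ are Gaussian and $J<\infty$. For all $t$ outside a locally finite set, the conclusions of Theorem 4.2 hold with $\chi_t$ in place of $\mathrm{Dgm}_t$.*

**Remark 4.5.** Let $\det\Sigma=1$ and $\Sigma\ne I$. Then $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ are $\mathcal F$-equivalent, but $\operatorname{tr}\Sigma^{-1}>d$, so $J=1$. For $d\ge5$, the Euler characteristic separates them. The conclusion about power in Vishwanath et al. (2024, Remark 3.6) therefore fails in these dimensions, although the thermodynamic limits agree.

**Example 4.1.** When $a\le c_0$, the two laws of the diagram in Example 3.1 merge for $3\le d\le7$, are contiguous for $d=8$, and become singular for $d\ge9$. Appending the same independent noise coordinates to both populations thus makes them distinguishable. ◇

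## 5. Detection II: Above Percolation

Theorem 4.1 cannot be extended past the percolation threshold.

**Theorem 5.1.** *Suppose that $f$ and $g$ are also real-analytic and that $a>a_c(d)$. Then $\mathcal K_t$ separates $f$ and $g$ unless $f=g\circ\gamma$ for some $\gamma\in G$.*

The radii at which $a=c_0$ and $a=a_c(d)$ differ by the factor $(a_c(d)/c_0)^{1/d}=1+O(1/d)$. So the range of radii in Theorem 4.1 is optimal up to a factor tending to one with the dimension.

**Corollary 5.2.** *Let $f$ and $g$ be Gaussian.*

(i) *If $a\le c_0$, each of $\mathrm{Dgm}_t$ and $\mathcal K_t$ separates them if and only if they differ in one of the $\lceil d/4\rceil$ numbers $\det\Sigma$ and $\operatorname{tr}\Sigma^{-j}$, $1\le j<d/4$.*

(ii) *If $a>a_c(d)$, then $\mathcal K_t$ separates them if and only if their covariance spectra differ.*

By Newton's identities, $\det\Sigma,\operatorname{tr}\Sigma^{-1},\dots,\operatorname{tr}\Sigma^{-(d-1)}$ are local coordinates on the set of simple spectra. There are therefore families of pairwise non-congruent Gaussians, with $d-1-\lfloor d/4\rfloor$ parameters, in which no two members can be distinguished by the low-degree filtration.

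## 6. Proofs

### 6.1. Proof of Lemma 3.2

(i) Translate so that $x_1=0$. By Leibniz's rule, $\partial_\eta^lZ_u(\eta x)$ is a sum of $k^l$ integrals of products, each with at most $l$ differentiated factors. Bounding one factor in $L^1$ and the rest in $L^\infty$ gives
$$|\partial_\eta^lZ_u(\eta x)|\le c_lM^{k-1}(k\operatorname{diam}x)^l .$$
Taylor's theorem gives both estimates.

(ii) After integration by parts, the coefficient of $\eta^2$ in $\int\prod_i f(y+\eta x_i)\,dy$ is
$$-\tfrac12\sum_{i<l}\int f^{k-2}\big(\nabla f\cdot(x_i-x_l)\big)^2 .$$
Averaging over $O(d)$ gives $I_1^f$. The numbers $\int f^k$ are the moments of the bounded variable $f(Y)$, $Y\sim f$, so they determine its law.

(iii) Put $A=\Sigma^{-1}$ and center $x$ at its mean. Gaussian integration gives
$$Z_f(x)=c_{k,d}(\det A)^{(k-1)/2}\int\exp\Big(-\tfrac12\sum_i(Ox_i)^\top A\,Ox_i\Big)\,dO .$$
The term of degree $2j$ in the integral is a conjugation-invariant polynomial of degree $j$ in $A$. It is therefore a polynomial in $\operatorname{tr}A,\dots,\operatorname{tr}A^j$.

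For $k=2$, this term is a nonzero multiple of $|x_1-x_2|^{2j}\,\mathbb E(\xi^\top A\xi)^j$, where $\xi\sim\mathcal N(0,I)$. The $j$th cumulant of $\xi^\top A\xi$ is $2^{j-1}(j-1)!\operatorname{tr}A^j$. This proves (iii), and shows that $Q_2$ is a nonzero multiple of $|x_1-x_2|^{2J}$ when $J<\infty$. ∎

### 6.2. Proof of Theorem 4.1

We reveal the shape of every cluster and show that resampling one point barely changes the resulting likelihood ratio. Put $\kappa=100$ and $c_0=\kappa^{-91}$, and let $n$ be large.

The claim is trivial for $J=0$, so assume $J\ge1$. Then $\|f\|_\infty=\|g\|_\infty=M$, and
$$m_k=M^{1-k}\int f^k=M^{1-k}\int g^k$$
is nonincreasing with $m_1=1$. Since $f$ is Lipschitz, $m_k\ge ck^{-d}$.

For a connected configuration $C$ of $k$ points, write
$$z_u(C)=\int_G\prod_{x\in C}u_n(\gamma x)\,d\gamma=(M/n)^{k-1}\zeta_u(C),\qquad \zeta_u(C)=M^{1-k}Z_u(hC).$$
As $\operatorname{diam}C\le rk$, Hölder's inequality and Lemma 3.2(i) give
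$$\zeta_u(C)\le m_k,\qquad |\zeta_f(C)-\zeta_g(C)|\le\varepsilon2^km_k,\qquad \zeta_u(C)\ge m_k/2\ \text{ if }k\le\log n. \tag{1}$$
Here $\varepsilon$ is a constant multiple of $h^{2\min(J,d)}$.

**Step 1: the likelihood ratio.** For a finite family $\mathcal C$ of connected configurations, let
$$L_u(\mathcal C)=\int_{G^{\mathcal C}}\mathbf 1\{\text{no two }\gamma_CC\text{ touch}\}\prod_{C\in\mathcal C}\prod_{x\in C}u_n(\gamma_Cx)\,d\gamma .$$
Write $L_u(X)$ for its value on the clusters of $X$. Let $\mathcal A$ be the $\sigma$-field generated by the partition of the labels into clusters and by all distances within clusters. Both $\mathcal K_t$ and $L_u(X)$ are $\mathcal A$-measurable.

For $u,v\in\{f,g\}$ and $F\ge0$,
$$\mathbb E_u[F(X)L_v(X)]=\mathbb E_v\int F(\gamma X)\,\mathbf 1\{\text{no two }\gamma_CC\text{ touch}\}\prod_iu_n((\gamma X)_i)\,d\gamma, \tag{2}$$
where $\gamma$ moves each cluster separately. To check this, fix the partition, substitute $x'=\gamma x$, and replace $\gamma$ by $\gamma^{-1}$.

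Let $R=L_f/L_g$ where $L_g>0$, and $R=0$ elsewhere. Taking $F$ to be $\mathcal A$-measurable in (2) shows that
$$R\,d\mathbb P_g=\mathbf 1\{L_g>0\}\,d\mathbb P_f\quad\text{on }\mathcal A. \tag{3}$$

A *$u$-placement* of $C$ is a random motion with density $\prod_{x\in C}u_n(\gamma x)/z_u(C)$. Taking $u=v=g$ in (2) identifies the conditional law of $X$ given $\mathcal A$ under $\mathbb P_g$, on $\{L_g>0\}$. The clusters receive independent $g$-placements, conditioned so that no two touch.

If $|C|\le\log n$, the placement density is at most $2M/(nm_{|C|})$ by (1). So the placed configuration touches a given point with probability at most
$$b(C)=\frac{2a|C|}{n\,m_{|C|}} .$$

**Step 2: inserting one cluster.** Call a family $\mathcal C$ *dilute* if its members have at most $\log n$ points and
$$\sum_{C\in\mathcal C} b(C)\kappa^{2|C|}\le\tfrac14 .$$
Subfamilies of a dilute family are dilute. Let $\Xi_u(\mathcal C)$ be the probability that no two members touch under independent $u$-placements, so that $L_u(\mathcal C)=\Xi_u(\mathcal C)\prod_Cz_u(C)$. Write $\|V\|$ for the total number of points in a subfamily $V$.

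We claim that, for dilute $\mathcal C$ and $C\in\mathcal C$, the ratios $q_u=\Xi_u(\mathcal C)/\Xi_u(\mathcal C\setminus C)$ satisfy
$$q_u\ge e^{-|C|},\qquad|\log q_f-\log q_g|\le\varepsilon\kappa^{|C|}. \tag{4}$$
We argue by induction on the number of members, with $\Xi_u(\varnothing)=1$.

*First bound.* Let $N=\max_Ce^{-|C|}\Xi_u(\mathcal C\setminus C)$, and let $C$ attain the maximum. By induction, $N>0$ and $\Xi_u(\mathcal C\setminus V)\le e^{\|V\|}N$ for every nonempty $V$. Decomposing according to the set $V$ of members that touch $C$ gives
$$\Xi_u(\mathcal C\setminus C)\le\sum_{V\subseteq\mathcal C\setminus C}\Xi_u(\mathcal C\setminus V)\prod_{C'\in V}|C|\,b(C')\le\Xi_u(\mathcal C)+Ne^{|C|/4}.$$
Thus $N\le e^{-1}\Xi_u(\mathcal C)+e^{-3/4}N$. This implies $N\le\Xi_u(\mathcal C)$, which is the first bound for every member.

*Second bound.* Now let $C$ be any member. Expand the product of $1-\mathbf 1\{\text{touch}\}$ over all pairs as a sum over graphs. Grouping by the component $V$ that contains $C$ gives
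$$q_u=1+\sum_{V\ni C,\ |V|\ge2}w_u(V)\,\frac{\Xi_u(\mathcal C\setminus V)}{\Xi_u(\mathcal C\setminus C)}. \tag{5}$$
Here $w_u(V)$ is the expectation of $\phi_V$, the sum of $(-1)^{\#\text{edges}}$ over connected spanning subgraphs of the touching graph on $V$. By the tree-graph inequality (O. Penrose, 1967), $|\phi_V|$ is at most the number of spanning trees of that graph.

Let $l=|V|$ and $k=\|V\|$. Since $\phi_V$ is invariant under a common motion, we may integrate that motion out:
$$w_u(V)=(M/n)^{l-1}\int_{G^{l-1}}\phi_V\,\frac{\zeta_u(\bigcup_{C'\in V}\gamma_{C'}C')}{\prod_{C'\in V}\zeta_u(C')}\,d\gamma,\qquad\gamma_C=\mathrm{id}.$$
The union is connected wherever $\phi_V\neq0$. By (1) and $m_k\le m_{|C|}$, the fraction is at most $2\prod_{C'\ne C}(2/m_{|C'|})$. Replacing $f$ by $g$ one factor at a time changes it by at most $\varepsilon2^k(1+2l)\le\varepsilon6^k$ times this bound.

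The motions that make $C''$ touch a fixed copy of $C'$ have measure at most $\omega_dr^d|C'||C''|$. Integrating from the leaves of each tree therefore gives
$$|w_u(V)|\le2\tau(V),\qquad|w_f(V)-w_g(V)|\le2\varepsilon6^k\tau(V),$$
where
$$\tau(V)=\sum_{\text{trees on }V\text{ rooted at }C}\ \ \prod_{C'\text{ parent of }C''}|C'|\,b(C'') .$$
Moreover,
$$\sum_{V\ni C}\tau(V)(e\kappa)^{\|V\setminus C\|}\le e^{|C|/4}. \tag{6}$$
Indeed, suppose this holds, for every root, when only trees of depth at most $D$ are counted. Then the sum over trees of depth at most $D+1$ is bounded by $\prod_{C'}\big(1+|C|b(C')(e^{5/4}\kappa)^{|C'|}\big)\le e^{|C|/4}$.

By the induction hypothesis, the quotient in (5) is at most $e^{\|V\setminus C\|}$. Its logarithms for $f$ and $g$ differ by at most $\varepsilon\sum_{C'\in V\setminus C}\kappa^{|C'|}\le\varepsilon\kappa^{\|V\setminus C\|}$. Hence (5) and (6) give
$$|q_f-q_g|\le4\varepsilon6^{|C|}e^{|C|/4}.$$
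Since $q_u\ge e^{-|C|}$ and $24e^{5/4}<\kappa$, this proves (4).

By (1) and (4), the function $\ell=\log(L_f/L_g)$ is finite on dilute families, and
$$|\ell(\mathcal C)-\ell(\mathcal C\setminus C)|\le2\varepsilon\kappa^{|C|}. \tag{7}$$

**Step 3: typical samples are dilute.** Put $k_n=\lfloor\log n/(30\log\kappa)\rfloor$. Let $\mathcal G\in\mathcal A$ be the event that all clusters have at most $k_n$ points and
$$\sum_C\kappa^{10|C|}/m_{|C|}\le2\kappa^{10}n .$$
We show that $\mathbb P_f(\mathcal G^c)=O(n^{-2})$.

By Cayley's formula and Hölder's inequality, the expected number of connected $k$-subsets is at most $ne^ka^{k-1}m_k$. A cluster with more than $k_n$ points contains a connected subset of size $k_n+1$. Such a cluster thus occurs with probability at most $en(ea)^{k_n}=O(n^{-2})$.

For clusters with $2\le|C|\le k_n$, put $\xi_C=\kappa^{10|C|}/(m_{|C|}\sqrt n)\le1$. Disjoint sets of labels are connected independently, so
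$$\mathbb E_f\,e^{\sum\xi_C/2}\le\mathbb E_f\prod(1+\xi_C)\le\exp\Big(\sqrt n\sum_{k\ge2}(e\kappa^{10})^ka^{k-1}\Big)\le e^{\sqrt n/4}.$$
Hence $\sum\xi_C\le\sqrt n$ except with probability $e^{-\sqrt n/4}$. Singletons contribute at most $\kappa^{10}n$ to the sum defining $\mathcal G$, which proves the estimate.

On $\mathcal G$ we have
$$\sum_Cb(C)(e\kappa^8)^{|C|}\le4a\kappa^{10}\le\tfrac18. \tag{8}$$
In particular, the clusters form a dilute family and $L_g>0$.

**Step 4: resampling one point.** Work under $\mathbb P_g$, on $\mathcal G$. Replace $X_i$ by an independent copy $X_i'$. Let $C_i$ be the old cluster of $X_i$, and $C^*$ the cluster of $X_i'$ in the new sample.

Condition on $\mathcal A$ and $X_i'$. By Step 1 and (4), all members of a given family $V$ of old clusters touch $X_i'$ with probability at most $\prod_{C\in V}b(C)e^{|C|}$. The cluster $C^*$ is contained in the union of $X_i'$ and the old clusters that touch it. Summing over $V$ and using (8), we obtain
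$$\mathbb E_g\big[\kappa^{8|C^*|}\mid\mathcal A\big]\le2\kappa^8. \tag{9}$$
So $\kappa^{2|C^*|}\le\sqrt n$ except with conditional probability $O(n^{-2})$.

Suppose that $\kappa^{2|C^*|}\le\sqrt n$. Deleting a point does not increase $\sum_Cb(C)\kappa^{2|C|}$, and $C^*$ contributes $o(1)$ to this sum. We can therefore pass from the old sample to the new one through dilute families: remove $C_i$, insert the components of $C_i\setminus X_i$, remove the clusters touching $X_i'$, and insert $C^*$. By (7), the change $\Delta_i$ in $\log R$ satisfies
$$|\Delta_i|\le4\varepsilon\big(\kappa^{|C_i|}+\kappa^{|C^*|}\big). \tag{10}$$

For $1<p\le2$ and a nonnegative function $Y$ of independent variables, Latała and Oleszkiewicz (2000) prove that
$$\mathbb EY^p-(\mathbb EY)^p\le\sum_i\mathbb E\big[\mathbb E_iY^p-(\mathbb E_iY)^p\big],$$
where $\mathbb E_i$ integrates the $i$th variable. Let $Y_i$ be the value of $Y$ after resampling that variable. Since $(\mathbb E_iY)^{p-1}\ge\mathbb E_iY^{p-1}$, the $i$th term is at most
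$$\mathbb E\big[(Y-Y_i)_+(Y^{p-1}-Y_i^{p-1})_+\big].$$

Take $Y=R^{1/p}$. The last integrand is always at most $R$, and it is at most $(p-1)R\Delta_i^2$ when (10) applies. On $\mathcal G$ we have $\sum_i\kappa^{2|C_i|}=O(n)$. By (3), $\mathbb E_g[R;\mathcal G^c]\le\mathbb P_f(\mathcal G^c)$ and $\mathbb P_f(\mathcal G)\le\mathbb E_gR\le1$. Conditioning on $\mathcal A$ and using (9) and (10) now gives
$$1-(\mathbb E_gR^{1/p})^p\le c(p-1)n\varepsilon^2+c/n, \tag{11}$$
with $c$ independent of $p$. Since $H^2(\mathcal K_t)\le2(1-\mathbb E_g\sqrt R)$, the case $p=2$ proves the Hellinger bound.

Finally, let $4J=d$, so that $n\varepsilon^2$ is constant. Suppose that, along a subsequence, events $E_n\in\mathcal A$ satisfy $\mathbb P_g(E_n)\to0$ and $\mathbb P_f(E_n)\ge\delta>0$. Hölder's inequality gives
$$\mathbb E_gR^{1/p}\le\mathbb P_g(E_n)^{1-1/p}+(1-\delta)^{1/p}.$$
Then (11) yields $\delta\le c'(p-1)$ for every $p\in(1,2]$, which is impossible. Exchanging $f$ and $g$ proves mutual contiguity. ∎

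### 6.3. Proof of Proposition 4.4

Let $F$ be a bounded $G$-invariant function of $k$ points, supported on configurations of bounded diameter. Then
$$\int F(x)\prod_iu_n(x_i)\,dx=n^{1-k}\int_{x_1=0}F(x)Z_u(hx)\,dx_2\cdots dx_k. \tag{12}$$
Let $S_k$ be the set of $k$-point Čech simplices at radius one with $x_1=0$. Write $\chi_t$ as an alternating count of simplices and apply (12). Dominated convergence, justified by Lemma 3.2(i), gives
$$\frac{\mathbb E_f\chi_t-\mathbb E_g\chi_t}{nh^{2J}}\longrightarrow\sum_{k\ge2}\frac{(-1)^{k-1}}{k!}\,t^{d(k-1)+2J}\int_{S_k}Q_k .$$

The limit is an entire function of $t$. In each of the stated cases, Section 6.1 shows that some $Q_k$ is nonzero and has constant sign. The limit therefore vanishes only on a locally finite set.

Deleting a point with $N$ neighbors changes $\chi_t$ by at most $2^N$, and $\mathbb E4^N\le e^{3a}$. The Efron–Stein inequality gives $\operatorname{Var}\chi_t=O(n)$, and Lemma A.1 completes the proof. ∎

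### 6.4. Proof of Theorem 4.2

The case $J=0$ follows from Proposition 4.4 at a suitable radius below $t$. Assume $J\ge1$, and fix $k$ with $Q=Q_k\ne0$. We construct a $k$-point pattern on which $Q$ has one sign and whose copies can be counted from the diagram.

**Step 1: the pattern.** Put $m=\min(2J,k-1)\le d$. On the vertex set $\{1,\dots,k\}$, *mark* all edges and triangles within $\{1,\dots,m+1\}$. For each $i>m+1$, also mark the triangle $\{i-2,i-1,i\}$ and its sides.

For $i\le m+1$, consider the polynomial $Q(p_1,\dots,p_{m+1},p_i,\dots,p_i)$. It is nonzero, because $Q$ is symmetric and translation invariant and each of its monomials involves at most $2J$ points. Choose $p_1,\dots,p_{m+1}$ near the vertices of a regular simplex so that none of these polynomials vanishes. All edges and triangles among these points are critical.

If $k>m+1$, there are at least three such polynomials, so two of their values have the same sign. Relabel so that these are the values for $i=m$ and $i=m+1$.

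We add the remaining points one at a time, keeping all marked simplices critical. We also maintain the following property of the last point $p_i$:

> There is a vector $v\perp p_i-p_{i-1}$ that points strictly out of the ball of every marked simplex containing $p_i$, other than the edge $p_{i-1}p_i$.

For $i=m+1$, choose $v\perp p_{m+1}-p_m$ with $v\cdot(p_{m+1}-p_l)>0$ for all $l<m$. This is possible by linear independence. It has the required property because the center of each ball is interior to its simplex.

Obtain $p_{i+1}$ by rotating $p_i$ about $p_{i-1}$ through a small angle in the direction $v$. The new triangle is isosceles and acute, so each of its vertices lies outside the diametral ball of the opposite side. The point $p_{i+1}$ lies outside all other old balls, by the choice of $v$ and by continuity. Each of the three new balls is close either to $p_i$ or to the ball of $p_{i-1}p_i$, so it contains no earlier point. The axis of the new triangle, directed away from $p_{i-1}$, serves as the next $v$.

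We take the lengths $\ell_i=|p_i-p_{i-1}|$, $i\ge m+2$, to be small and to satisfy $\ell_{i+1}\le\ell_i/10$.

**Step 2: its copies.** Fix a small tolerance $\delta>0$. A *copy at scale $s$* is an injective assignment of critical edges of the sample to the marked edges such that:

- the edge assigned to $\{i,l\}$ has length within a factor $1\pm\delta$ of $s|p_i-p_l|$;
- the sides of each marked triangle are sent to the sides of a critical triangle.

Let $U_s$ be the number of copies. For small $s$, all radii involved are below $t$. Almost surely, distinct critical edges have distinct lengths, and by Lemma A.2 the second condition can be checked from the two lists of critical radii. Hence $U_s$ is almost surely a function of $\mathrm{Dgm}_t$.

We claim that every copy has exactly $k$ vertices, and that $Q$ has the same strict sign on all copies. The images of the edges $\{1,i\}$, $2\le i\le m+1$, meet pairwise. No three of them form a triangle, since the third side is already the image of another marked edge. They therefore share a vertex. It follows that the first $m+1$ vertices of the pattern correspond to distinct sample points $y_1,\dots,y_{m+1}$, nearly congruent to $sp_1,\dots,sp_{m+1}$.

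Each later triangle contributes one vertex, at distance about $s\ell_i$ from an endpoint of the image of $\{i-2,i-1\}$. By induction, this distance is smaller than all distances among the earlier vertices, so the vertex is new. The later vertices lie either all within $2s\ell_{m+2}$ of $y_m$, or all within that distance of $y_{m+1}$. For small $\ell_{m+2}$ and $\delta$, the claim follows from continuity and our choice of signs.

**Step 3: moments.** Ordering the vertices of each copy in all possible ways, we can write
$$U_s=\frac1{k!}\sum_y\sum_\iota\mathbf 1\{y\in s\Omega_\iota\}\,\mathbf 1\{D_\iota(y)\text{ contains no further sample point}\}.$$
Here $y$ runs over ordered $k$-tuples of distinct sample points, and $\iota$ over the finitely many assignments of pairs in $\{1,\dots,k\}$ to the marked edges. The $G$-invariant set $\Omega_\iota$ consists of the $k$-point configurations in which $\iota$ is a copy at scale one. The set $D_\iota(y)$ is the union of the balls of that copy. By Step 1, some $\Omega_\iota$ has nonempty interior.

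Expand the void probability $(1-\int_{D_\iota(y)}u_n)^{n-k}$ by the binomial theorem. Using (12) and Lemma 3.2(i), we obtain
$$\frac{\mathbb E_fU_s-\mathbb E_gU_s}{nh^{2J}}\longrightarrow\sum_{l\ge0}\frac{(-1)^ls^{d(k+l-1)+2J}}{k!\,l!}\sum_\iota\int_{\Omega_\iota\cap\{y_1=0\}}\int_{D_\iota(y)^l}Q_{k+l}(y,z)\,dz\,dy .$$
The series is entire in $s$, and its $l=0$ coefficient is nonzero by Step 2. Fix a small $s$ at which its sum is nonzero.

Deleting a point changes $U_s$ by $O((N+1)^k)$, where $N$ counts the sample points within a fixed distance of it. The Efron–Stein inequality gives $\operatorname{Var}U_s=O(n)$, and Lemma A.1 completes the proof. ∎

### 6.5. Proof of Theorem 5.1

Put $\lambda_c=a_c(d)/(\omega_dr^d)$. By symmetry, assume $\sup f>\lambda_c$. By analyticity, all level sets of $f$ and $g$ have measure zero.

Take a unit Poisson process of points $(x,w)$ in $\mathbb R^d\times(0,\infty)$. Let $\mathcal P_\lambda$ be the set of $x$ with $w\le\lambda$. For $\lambda>\lambda_c$, let $\mathcal P_\lambda^\infty$ be its infinite cluster and $\operatorname{dist}_\lambda$ its graph distance.

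Yao, Chen and Guo (2011) prove that there is $\mu(\lambda)\in(0,\infty)$ with the following property. For every $\delta>0$, the two-point Palm probability that $0,x\in\mathcal P_\lambda^\infty$ and $\big|\operatorname{dist}_\lambda(0,x)-\mu(\lambda)|x|\big|>\delta|x|$ decays exponentially in $|x|$. Consequently, as $L\to\infty$,
$$L^{-1}\max_{x,y\in\mathcal P^\infty_\lambda,\ |x|,|y|\le L}\big|\operatorname{dist}_\lambda(x,y)-\mu(\lambda)|x-y|\big|\to0 \tag{13}$$
in probability. For pairs with $|x-y|\ge\sqrt L$, this follows from the Mecke formula and a union bound. For closer pairs, pass through a third vertex at distance about $2\sqrt L$. Since the graphs are nested, $\mu$ is nonincreasing.

**Step 1: local frequencies.** Realize the sample from $f$ as the $n$ points with the smallest values of $w/f(hx)$, and write $x_i=hX_i$. If $\lambda_-<f<\lambda_+$ on a compact set $B$, then with probability tending to one,
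$$\mathcal P_{\lambda_-}\subseteq X\subseteq\mathcal P_{\lambda_+}\quad\text{on }B/h. \tag{14}$$

Call a vertex *big* if its cluster has at least $\log n$ points. For $0<s\le r$, let $\theta_s(\lambda)$ be $\lambda$ times the probability that, in $\mathcal P_\lambda\cup\{0\}$, the origin lies in an infinite cluster and has a neighbor within distance $s$. Then, weakly in probability,
$$\frac1n\sum_{i\text{ big, with a neighbor within }s}\delta_{x_i}\longrightarrow \theta_s(f(x))\,dx. \tag{15}$$

To see this, apply (14) and the ergodic theorem on small cubes. For the lower bound, count vertices of $\mathcal P^\infty_{\lambda_-}$. For the upper bound, count vertices of $\mathcal P_{\lambda_+}$ in clusters of size at least $L$, and let $L\to\infty$. The bounds meet as the cubes shrink, because the monotone function $\theta_s$ is continuous at $f(x)$ for almost every $x$.

For $\lambda>\lambda_c$, we also have
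$$\lim_{s\to0}\frac{\theta_s(\lambda)}{\omega_ds^d\,\theta_r(\lambda)}=\lambda. \tag{16}$$
Indeed, the points within distance $s$ of the origin are independent of the rest. They affect whether its cluster is infinite only if the annulus $r<|x|\le r+s$ is occupied, which has probability $o(1)$.

**Step 2: graph distances.** A *chart* for $f$ consists of an open ball $B$ of radius $\rho$ and numbers $\lambda_c<\lambda_-<\lambda_+$, all with rational data. We require $\lambda_-<f<\lambda_+$ on the closed concentric ball $B^+$ of radius $(2+2r\mu(\lambda_-))\rho$. The *core* of the chart is $\mathcal P^\infty_{\lambda_-}\cap B/h$. With probability tending to one, it consists of big sample vertices.

Uniformly over pairs in the core, the graph distance of the sample satisfies
$$\mu(\lambda_+)|x_i-x_l|-o_P(1)\le h\operatorname{dist}(i,l)\le\mu(\lambda_-)|x_i-x_l|+o_P(1). \tag{17}$$
This follows from (13) and (14), since paths of the length on the right cannot leave $B^+/h$.

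The estimate extends to vertices over $B$ that belong to the core of another fixed chart $(B',\lambda'_\pm)$. If $\lambda'_-\le\lambda_-$, such a vertex is already in the first core. Otherwise, the ergodic theorem gives a vertex of the first core within distance $o_P(1/h)$ of it, uniformly. Both lie in $\mathcal P^\infty_{\lambda'_-}$, so (13) and (14) join them by a sample path of length $o_P(1/h)$.

Fix $\delta>0$. Cover most of $\{f>\lambda_c\}$ by finitely many disjoint charts on which $\theta_r(\lambda_-)$ is close to $\theta_r(f)$. By (15), their cores contain all but $\delta n$ big vertices, with probability tending to one. Thus, after discarding at most $\delta n$ big vertices, (17) holds in each fixed chart for all the remaining ones.

**Step 3: comparing two samples.** Suppose that $\mathrm{TV}(\mathcal K_t)\not\to1$. Along a subsequence, samples from $f$ and $g$ can be coupled to have the same labeled filtration with probability bounded below. Pass to a further subsequence on which Steps 1 and 2 hold almost surely for both samples, for all charts, all rational $\delta$, and all rational $s/r$. With positive probability, the filtrations agree infinitely often.

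We thus obtain a deterministic sequence of pairs of samples $(x_i)$, $(y_i)$, in the original coordinates, that satisfy these limits and have identical filtrations. They have the same big vertices, edge lengths and graph distances.

Let $\pi$ be a subsequential limit of $n^{-1}\sum_{i\text{ big}}\delta_{(x_i,y_i)}$. Its marginals are $\theta_r(f)\,dx$ and $\theta_r(g)\,dy$. So $\pi\ne0$, and its support contains a point $(x_0,y_0)$ with $f(x_0),g(y_0)>\lambda_c$.

Each neighborhood of a support point has positive mass, so for small $\delta$ it contains vertices discarded in neither sample. Let $(x,y)$ and $(x',y')$ lie in the support, with $x,x'$ in a chart for $f$. Since edges have length at most $r$, (17) gives
$$|y-y'|\le r\mu(\lambda_-)|x-x'|. \tag{18}$$
If $y,y'$ also lie in a chart for $g$ with levels $\tilde\lambda_\pm$, then
$$\mu(\tilde\lambda_+)|y-y'|\le\mu(\lambda_-)|x-x'|. \tag{19}$$

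The first marginal has positive density near $x_0$. By (18), the support over a neighborhood of $x_0$ is therefore the graph of a Lipschitz map $\varphi$. The same holds with the samples exchanged. Hence $\varphi$ is a bi-Lipschitz homeomorphism between neighborhoods of $x_0$ and $y_0$.

By (15), $\varphi$ carries $\theta_s(f)\,dx$ to $\theta_s(g)\,dy$ for every rational $s/r$. So $(\theta_s/\theta_r)(f)=(\theta_s/\theta_r)(g\circ\varphi)$ almost everywhere. By (16) and continuity, $f=g\circ\varphi$ near $x_0$.

For almost every such $x$, the monotone function $\mu$ is continuous at $f(x)=g(\varphi(x))$. Shrinking the charts in (19) gives $\|D\varphi\|\le1$ almost everywhere, and likewise for $\varphi^{-1}$. Both maps are therefore locally 1-Lipschitz, so $\varphi$ agrees with a rigid motion $\gamma$ near $x_0$. By analyticity, $f=g\circ\gamma$ on $\mathbb R^d$. ∎

## 7. Discussion

For Schwartz densities and low degree, $\mathcal F$-equivalence makes the whole persistence diagram asymptotically uninformative when $d=2,3$. Every four further dimensions bring one more order of invariants into view, and access to the full filtration reveals no further order. Once a giant cluster forms, graph distances carry macroscopic information and the filtration identifies analytic densities up to congruence.

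Three questions remain open here. First, we have not treated $c_0<a\le a_c(d)$, and we expect the total variation conclusions of Corollary 4.3 to hold for all $a<a_c(d)$. Second, Theorem 5.1 uses the filtration, and we do not know whether the diagram alone suffices just above the threshold. Third, for non-Gaussian pairs with $J\ge2$, our test relies on exact birth and death times. It would be useful to know whether finitely many persistent Betti numbers always attain the same order.

## Appendix A. Supplementary Results

**Lemma A.1.** *Suppose a statistic $U$ has variance $O(n)$ under both laws, and its means differ by $\Delta_n$. Then $H^2(U)\ge c\min(1,\Delta_n^2/n)$ for some $c>0$. If $\Delta_n^2/n\to\infty$, then $\mathrm{TV}(U)\to1$.*

*Proof.* Center $U$ at the midpoint of its two means. By Cauchy–Schwarz,
$$\Delta_n^2\le H^2\int U^2(\sqrt{dP}+\sqrt{dQ})^2\le H^2\big(2\operatorname{Var}_fU+2\operatorname{Var}_gU+\Delta_n^2\big).$$
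The second claim follows from Chebyshev's inequality. ∎

**Lemma A.2.** *Let $\Psi(\alpha)=2(\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1)-\alpha_1^2-\alpha_2^2-\alpha_3^2$. Almost surely, the following holds for all choices of three distinct sample edges, with squared lengths $\alpha_i$, and a sample triangle, with circumradius $\rho$. The edges are the sides of the triangle if and only if $\rho^2\Psi(\alpha)=\alpha_1\alpha_2\alpha_3$.*

*Proof.* Necessity is the classical circumradius formula. For sufficiency, let $\beta_i$ be the squared sides of the triangle. The relation becomes
$$\beta_1\beta_2\beta_3\,\Psi(\alpha)=\alpha_1\alpha_2\alpha_3\,\Psi(\beta).$$
For fixed labels, this is a polynomial equation in the sample. If it holds with positive probability, it holds identically.

In that case, put the vertices of the triangle at distinct collinear positions. Then $\Psi(\beta)=0$, so $\Psi(\alpha)=0$ for all positions of the other points. By Heron's factorization, some signed sum of the three edge lengths vanishes.

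Suppose that one of the edges has an endpoint $p$ outside the triangle. Fix all other points at distinct positions. One signed sum then vanishes on an open set of positions of $p$. It is analytic off a finite set, whose complement is connected because $d\ge2$, so it vanishes everywhere. But it is not differentiable at the other endpoint of that edge, a contradiction. Hence all three edges lie in the triangle. ∎
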